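# Path entropy of nonlinear compartmental systems in and out of equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metzler and Sierra expressed the entropy of a particle's path through a linear compartmental system in equilibrium in terms of stocks and fluxes. We extend their theorem to rates that depend on time and on the stocks. At finite system size $V$ the particles then interact, and a path is in general not Markovian. We assume bounded rates that are smooth and uniformly positive near the deterministic solution, uniform drainage at rate $\gamma$, and moment conditions on the initial state. Let $\chi$ bound the growth rate of perturbations of the deterministic solution. A time-integrated version of the formula, evaluated at the mean tracer stocks and fluxes, exceeds the entropy of the entire path by $O(V^{-2})$, $O(V^{-2}\log V)$, or $O(V^{-\gamma/(2\chi)})$, according as $\gamma$ is greater than, equal to, or less than $4\chi$. Each order is attained, and in the first regime we determine the limiting constant. For stationary systems with a Lipschitz vector field and a globally attracting, linearly stable steady state, the original formula holds up to a correction $-\kappa^*V^{-2}+o(V^{-2})$, where $\kappa^*$ is found by linear algebra.

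## 1 Introduction

Compartmental systems describe how material enters a network of well-mixed pools, moves among them, and leaves (Jacquez and Simon 1993). One way to compare such models is to ask how hard it is to predict the journey of one particle. Metzler and Sierra (2023) made this precise through the path entropy, and their main theorem computes it from the steady-state stocks and the transfer rates. Their particle follows a homogeneous Markov chain, and they leave systems out of equilibrium for future work.

Two obstacles arise beyond that setting. Time-dependent rates alone can be handled by the classical likelihood and entropy formulas for point processes (McFadden 1965; Jacod 1975). Stock-dependent rates are harder. With finitely many particles the stocks fluctuate, each particle perturbs them, and its past carries information about them. The path therefore has memory, even in equilibrium, and the classical formulas contain the solution of a nonlinear filtering problem.

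Related questions have been studied for interacting particles. Cappelletti and Rempała (2021) proved that a tracked molecule in a reaction network approaches an inhomogeneous Markov chain on bounded time intervals. For $N$ interacting diffusions, Lacker (2023) bounded the relative entropy between one particle's path on a bounded interval and its limit by $O(N^{-2})$. Arnese and Lacker (2026) obtained sharp rates for non-pairwise interactions, and Hess-Childs and Rowan (2025) derived higher-order corrections to time marginals. Jalowy et al. (2026) found the exact constant for spin marginals of the static Curie–Weiss model. These results suggest the order $V^{-2}$ on a bounded time interval. They do not give the entropy of an entire path, whose duration is unbounded.

We address this problem for uniformly draining systems with bounded, locally smooth rates. We show that the error of the stock–flux formula is governed by a competition between drainage and instability. We find its optimal order for every ratio of the two, and its leading constant when drainage dominates. The theorem of Metzler and Sierra is the case of constant rates, in which all corrections vanish.

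Filtering equations have been used for path information in reaction networks by Duso and Zechner (2019), who close the moment equations approximately. Here the first two conditional moments close up to an error that we control for times of order $\log V$.

Section 2 collects the background and the assumptions. Section 3 proves the entropy formulas and relates them to the maximum entropy principle (MaxEnt). Section 4 treats two examples, the second of which establishes optimality. A discussion and conclusions follow, and the technical estimates are proved in the appendices.

## 2 Mathematical background: path entropy and interacting particles

We first express the entropy of a path through its jump intensities. We then introduce the deterministic system and the particle system behind it.

### 2.1 Path entropy and jump intensities

Let $S=\{1,\dots,d\}$ be the compartments and let $d+1$ be the environment. Fix a set $\mathcal E$ of pairs $(i,j)$, with $j\in S$ and $i\ne j$, for which a jump from $j$ to $i$ is allowed. Sums $\sum_{ij}$ run over $\mathcal E$.

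A particle $X_t$ starts in $S$ with distribution $\beta$ and is absorbed in $d+1$ at its transit time $\mathcal T$. Its path $\mathcal P$ is the sequence of visited compartments and sojourn times. The path entropy is $\mathbb H(\mathcal P)=-\mathbb E[\log f_{\mathcal P}(\mathcal P)]$, where the density refers to counting measure for compartments and Lebesgue measure for times. Put

$$\theta(a)=a(1-\log a),\qquad \phi(a,q)=a\log(a/q)-a+q\ge0,$$

with $\theta(0)=\phi(0,0)=0$.

Consider an open linear system $\dot x=Bx+u$ with steady state $x^*$ and constant rates $Q_{ij}$, including the exit rates $Q_{d+1,j}$. Let $\|u\|=\sum_i u_i$ and $\beta=u/\|u\|$. Theorem 2 of Metzler and Sierra (2023) states that

$$\mathbb H(\mathcal P)=\mathbb H(\beta)+\sum_{ij}\frac{x_j^*}{\|u\|}\,\theta(Q_{ij}),\qquad \mathbb H(\beta)=-\sum_j\beta_j\log\beta_j. \tag{1}$$

Now allow memory. Write $I_j(t)=\mathbf 1\{X_t=j\}$ and $O_j=\int_0^\infty I_j\,dt$, and let $N_{ij}(t)$ count the jumps from $j$ to $i$. Suppose that $\mathbb E[\mathcal T]<\infty$ and that, in the filtration $\mathcal F^X_t$ generated by $X$, the process $N_{ij}$ has intensity $I_j\hat Q_{ij}$ with $\hat Q_{ij}$ bounded. Left limits are understood in intensities and in integrals against $dN_{ij}$.

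A tracer experiment measures the stocks $\mathbb E[I_j(t)]$ and the fluxes $\mathbb E[I_j(t)\hat Q_{ij}(t)]$. They define the apparent rates

$$\bar Q_{ij}(t)=\frac{\mathbb E[I_j(t)\hat Q_{ij}(t)]}{\mathbb E[I_j(t)]},\qquad \bar Q^*_{ij}=\frac{\mathbb E[N_{ij}(\infty)]}{\mathbb E[O_j]}.$$

Throughout, terms belonging to a compartment that is occupied with probability zero are omitted. For deterministic rates $q$, define

$$R(q)=\sum_{ij}\int_0^\infty \mathbb E\big[I_j\,\phi(\hat Q_{ij},q_{ij})\big]\,dt .$$

The next proposition is a standard consequence of the likelihood formula. Sokolov (2026) gives a decomposition of the same kind for stopping intensities.

**Proposition 1.** Under these conditions,

$$\begin{aligned}
\mathbb H(\mathcal P)-\mathbb H(\beta)&=\sum_{ij}\int_0^\infty\mathbb E[I_j\,\theta(\hat Q_{ij})]\,dt\\
&=\sum_{ij}\int_0^\infty\mathbb E[I_j]\,\theta(\bar Q_{ij})\,dt-R(\bar Q)\\
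&=\sum_{ij}\mathbb E[O_j]\,\theta(\bar Q^*_{ij})-R(\bar Q^*).
\end{aligned}\tag{2}$$

*Proof.* The change from jump times to sojourn times has Jacobian one. The likelihood formula (Jacod 1975) therefore gives

$$\log f_{\mathcal P}=\log\beta_{X_0}+\sum_{ij}\int_0^\infty\big(\log\hat Q_{ij}\,dN_{ij}-I_j\hat Q_{ij}\,dt\big).$$

All terms are integrable, because $\hat Q_{ij}|\log\hat Q_{ij}|$ is bounded and $\mathbb E[\mathcal T]<\infty$. Taking expectations gives the first line. For the other two, use

$$\theta(a)=\theta(q)-(a-q)\log q-\phi(a,q) \tag{3}$$

with $a=\hat Q_{ij}$ and $q=\bar Q_{ij}$ or $q=\bar Q^*_{ij}$. The linear term averages to zero. If an apparent rate vanishes, so does the corresponding intensity almost everywhere. ∎

The same likelihood formula identifies $R(q)$ as the relative entropy of the path law with respect to the Markov chain with initial law $\beta$ and rates $q$. We use this for $q=\bar Q$ and for rates bounded away from $0$ and $\infty$. It also holds on $[0,t]$, with the integral stopped at $t$.

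### 2.2 Nonlinear compartmental systems out of equilibrium

Let the rates $Q_{ij}(t,y)\ge0$ depend on time and on the stocks $y\in\mathbb R^d_+$, and set them to zero outside $\mathcal E$. The compartmental matrix $B(t,y)$ has off-diagonal entries $Q_{ij}$ and diagonal entries $-\sum_{i\le d+1,\,i\neq j}Q_{ij}$. For an input $u(t)\ge0$, fix a nonnegative solution of

$$\dot x(t)=G(t,x(t)),\qquad G(t,y)=B(t,y)\,y+u(t),\qquad t\ge0 .$$

Let $J(t)$ be the Jacobian of $G(t,\cdot)$ at $x(t)$, and let $\Phi(t,s)$ be the propagator of $\dot y=J(t)y$. We make three assumptions.

**(A1) Regularity.** The rates and $u$ are measurable and bounded. There is $\delta>0$ such that, for $(i,j)\in\mathcal E$, the function $Q_{ij}(t,\cdot)$ is $C^3$ and at least $\delta$ on $\{y\in\mathbb R_+^d:|y-x(t)|\le\delta\}$. Its derivatives there are bounded uniformly in $t$.

**(A2) Drainage.** There are $\gamma>0$ and a positive vector $h$ such that $h^TB(t,y)\le-\gamma h^T$ entrywise for all $t,y$.

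**(A3) Growth of perturbations.** The number $\chi>0$ satisfies $|\Phi(t,s)|\le Ce^{\chi(t-s)}$ for $t\ge s\ge 0$.

Assumption (A2) holds if all exit rates are at least $\gamma$. It also holds for every constant invertible compartmental matrix, with $h^T=-\mathbf 1^TB^{-1}$. It makes $x(t)$ and hence $J(t)$ bounded, so (A3) always holds for some $\chi$. If $\Phi$ is bounded, every $\chi>0$ is admissible.

### 2.3 One particle among many

Let the system size $V\ge2$ be an integer. Particles enter compartment $i$ in independent Poisson streams of rate $Vu_i(t)$. One additional, labelled particle $X$ enters at time $0$ with distribution $\beta$. If $n(t)$ counts the unlabelled particles, the stocks are

$$\xi_t=(n(t)+e_{X_t})/V,$$

where $e_1,\dots,e_d$ are the unit vectors and $e_{d+1}=0$. Every particle in $j$ jumps to $i$ at rate $Q_{ij}(t,\xi_t)$. This changes $\xi$ by $\ell_{ij}/V$, where $\ell_{ij}=e_i-e_j$.

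**(A4) Initial state.** The vector $\zeta=n(0)/V-x(0)$ is independent of $X_0$. It satisfies $\|\zeta\|_{L^r}\le C_rV^{-1/2}$ for every finite $r$, and

$$V\,\mathbb E[\zeta]=b^0+O(V^{-1/2}),\qquad V\,\mathbb E[\zeta\zeta^T]=\Sigma^0+O(V^{-1/2})$$

for some $b^0$ and $\Sigma^0$.

Independent Poisson counts with means $Vx_j(0)$ satisfy (A4). Constants $c,C,C_r>0$ may change from line to line, but never depend on $V$ or $t$.

Let $\mathcal F_t$ be the history of the whole system, and set $h_{d+1}=0$. By (A2), $e^{\gamma t}h_{X_t}$ is a supermartingale. Hence

$$\mathbb P(\mathcal T>t\mid\mathcal F_s)\le Ce^{-\gamma(t-s)}\mathbf 1\{\mathcal T>s\},\qquad s\le t. \tag{4}$$

Proposition 1 thus applies to the labelled path $\mathcal P_V$, with

$$\hat Q_{ij}(t)=\mathbb E[Q_{ij}(t,\xi_t)\mid\mathcal F^X_t].$$

## 3 Path entropy, memory, and MaxEnt

To evaluate (2), we need to know how $\hat Q$ depends on the past. We determine this first and then deduce the entropy formulas.

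### 3.1 The memory of a path

Evaluate all derivatives at $(t,x(t))$, and put

$$q_{ij}(t)=Q_{ij}(t,x(t)),\qquad g_{ij}=\nabla\log Q_{ij},\qquad \Gamma=\operatorname{diag}(u)+\sum_{ij}q_{ij}x_j\,\ell_{ij}\ell_{ij}^T .$$

Write $\nabla^2F:\Sigma=\sum_{r,s}\Sigma_{rs}\,\partial_r\partial_sF$. Starting from $\Sigma^0$ and $b^0$, solve

$$\dot\Sigma=J\Sigma+\Sigma J^T+\Gamma,\qquad \dot b=Jb+\tfrac12\nabla^2G:\Sigma. \tag{5}$$

These are the known equations for the covariance and the bias of the stocks (Kurtz 1971; Gast and Van Houdt 2017).

Set $k_{ij}=\ell_{ij}+\Sigma g_{ij}$. We define the *memory* of a path by

$$m_t=\Phi(t,0)e_{X_0}+\sum_{ij}\int_0^t\Phi(t,s)\,k_{ij}(s)\,\big[dN_{ij}(s)-I_j(s)q_{ij}(s)\,ds\big], \tag{6}$$

and we put

$$a_{ij}(t)=g_{ij}^T(b+m_t)+\frac{\nabla^2Q_{ij}:\Sigma}{2q_{ij}} .$$

As functions of the path, $m_t$ and $a_{ij}(t)$ do not depend on $V$. In $k_{ij}$, the term $\ell_{ij}$ is the change in the stocks that a jump causes. The term $\Sigma g_{ij}$ is the information about the stocks that it reveals.

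We measure errors on the event that the particle is still present. For $r\ge1$, put

$$\|Y\|_{r,t}=\big(e^{\gamma t}\,\mathbb E[\mathbf 1\{\mathcal T>t\}\,|Y|^r]\big)^{1/r},\qquad \varepsilon_t=V^{-1/2}e^{\chi t}.$$

**Proposition 2.** Assume (A1)–(A4). For every finite $r\ge1$ and all $V,t$ with $\varepsilon_t\le1$,

$$\|\hat Q_{ij}-q_{ij}\|_{r,t}\le C_r\varepsilon_t^2,\qquad \big\|\hat Q_{ij}-q_{ij}(1+a_{ij}/V)\big\|_{r,t}\le C_r\varepsilon_t^3 .$$

The proof is in Appendix A.

### 3.2 Path entropy out of equilibrium

The subscript $\infty$ refers to the Markov chain with initial law $\beta$ and rates $q_{ij}(t)$. Let $p_j(t)=\mathbb P_\infty(X_t=j)$. By Proposition 1, this chain has path entropy

$$\mathbb H_\infty=\mathbb H(\beta)+\sum_{ij}\int_0^\infty p_j\,\theta(q_{ij})\,dt .$$

Let $w_j(t)$ be its path entropy when started in $j$ at time $t$, with $w_{d+1}=0$. For $\nu=1,2$, define

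$$\rho_\nu(V)=\begin{cases}V^{-\nu},&\gamma>2\nu\chi,\\ V^{-\nu}\log V,&\gamma=2\nu\chi,\\ V^{-\gamma/(2\chi)},&\gamma<2\nu\chi.\end{cases}$$

**Theorem 1.** Assume (A1)–(A4), and write

$$\mathbb H(\mathcal P_V)=\mathbb H(\beta)+\sum_{ij}\int_0^\infty\mathbb P(X_t=j)\,\theta(\bar Q_{ij}(t))\,dt-D_V. \tag{7}$$

(i) For all $V$, we have $0\le D_V\le C\rho_2(V)$ and $|\mathbb H(\mathcal P_V)-\mathbb H_\infty|\le C\rho_1(V)$.

(ii) If $\gamma>4\chi$, then $V^2D_V$ converges to the finite constant

$$\kappa_2=\frac12\sum_{ij}\int_0^\infty p_j\,q_{ij}\operatorname{Var}_\infty\big(g_{ij}^Tm_t\mid X_t=j\big)\,dt .$$

(iii) If $\gamma>2\chi$, then $V(\mathbb H(\mathcal P_V)-\mathbb H_\infty)$ converges to the finite constant

$$\kappa_1=\sum_{ij}\int_0^\infty q_{ij}\,(w_i-w_j-\log q_{ij})\,\mathbb E_\infty[I_ja_{ij}]\,dt .$$

(iv) For all $\gamma,\chi>0$, there is a two-pool system satisfying (A1)–(A4) with $D_V\ge c\rho_2(V)$ for all large $V$.

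*Proof.* Part (iv) is proved in Sect. 4.2.

*Step 1: bounds.* By Proposition 1, $D_V=\int_0^\infty\Delta_V(t)\,dt$, where $\Delta_V=\sum_{ij}\mathbb E[I_j\phi(\hat Q_{ij},\bar Q_{ij})]\ge0$. Equation (3) gives

$$\Delta_V=\sum_{ij}\Big(\mathbb E[I_j\phi(\hat Q_{ij},q_{ij})]-\mathbb E[I_j]\,\phi(\bar Q_{ij},q_{ij})\Big). \tag{8}$$

For $a\ge0$ and $q\ge\delta$,

$$\phi(a,q)\le\frac{(a-q)^2}{q},\qquad \Big|\phi(a,q)-\frac{(a-q)^2}{2q}\Big|\le C|a-q|^3. \tag{9}$$

Use Proposition 2 when $\varepsilon_t\le1$. Otherwise use (4) and the boundedness of the rates. This yields

$$\Delta_V(t)\le\sum_{ij}\mathbb E[I_j\phi(\hat Q_{ij},q_{ij})]\le Ce^{-\gamma t}\min(1,\varepsilon_t^4). \tag{10}$$

The limit chain also satisfies (4). Hence the $w_j$ are bounded, and for almost every $t$ they satisfy the backward equation

$$-\dot w_j=\sum_{i:(i,j)\in\mathcal E}\big[\theta(q_{ij})+q_{ij}(w_i-w_j)\big].$$

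Apply Dynkin's formula to $w_{X_t}(t)$ in the system of size $V$ and let $t\to\infty$. We obtain

$$-\beta^Tw(0)=\sum_{ij}\int_0^\infty\mathbb E\Big[I_j\big((\hat Q_{ij}-q_{ij})(w_i-w_j)-\theta(q_{ij})\big)\Big]dt .$$

Since $\mathbb H_\infty=\mathbb H(\beta)+\beta^Tw(0)$, equations (2) and (3) give

$$\mathbb H(\mathcal P_V)-\mathbb H_\infty=\sum_{ij}\int_0^\infty\mathbb E\Big[I_j\big((\hat Q_{ij}-q_{ij})(w_i-w_j-\log q_{ij})-\phi(\hat Q_{ij},q_{ij})\big)\Big]dt. \tag{11}$$

As in (10), the integrand is at most $Ce^{-\gamma t}\min(1,\varepsilon_t^2)$ in absolute value. Splitting at $t=(\log V)/(2\chi)$ shows that

$$\int_0^\infty e^{-\gamma t}\min(1,\varepsilon_t^{2\nu})\,dt\le C\rho_\nu(V).$$

This proves (i).

*Step 2: limits at fixed time.* Fix $t$. By (10), the relative entropy of the law of $X$ on $[0,t]$ with respect to $\mathbb P_\infty$ tends to zero. By Pinsker's inequality, the laws converge in total variation.

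By (6), $|a_{ij}(t)|$ grows at most linearly with the number of jumps up to $t$. That number is stochastically dominated by a Poisson variable whose mean does not depend on $V$. Consequently,

$$\mathbb E[I_ja_{ij}^\nu]\to\mathbb E_\infty[I_ja_{ij}^\nu],\qquad \nu=0,1,2 .$$

Proposition 2 and (9) now give

$$V\,\mathbb E[I_j(\hat Q_{ij}-q_{ij})]\to q_{ij}\mathbb E_\infty[I_ja_{ij}],\qquad V^2\,\mathbb E[I_j\phi(\hat Q_{ij},q_{ij})]\to\tfrac12q_{ij}\mathbb E_\infty[I_ja_{ij}^2]. \tag{12}$$

Insert these limits in (8) and use (9) again. We find

$$V^2\Delta_V(t)\to\frac12\sum_{ij}p_jq_{ij}\operatorname{Var}_\infty(a_{ij}\mid X_t=j).$$

If $p_j(t)=0$, the corresponding terms tend to zero by the second limit in (12). The difference $a_{ij}-g_{ij}^Tm_t$ is deterministic and does not affect the variance.

*Step 3: integration.* By (10), $V^2\Delta_V(t)\le Ce^{(4\chi-\gamma)t}$. Likewise, $V$ times the integrand of (11) is bounded by $Ce^{(2\chi-\gamma)t}$. Dominated convergence proves (ii) and (iii). ∎

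The constant $\kappa_2$ can be computed without simulation. Put

$$\mu_j=\mathbb E_\infty[I_jm_t],\qquad W_j=\mathbb E_\infty[I_jm_tm_t^T],\qquad \lambda_j=\sum_iq_{ij},\qquad v_j=\sum_iq_{ij}k_{ij},$$

where the sums include the exit. While the particle is in $j$, the memory obeys $\dot m=Jm-v_j$. At a jump to $i$ it gains $k_{ij}$. Therefore, for $i\in S$,

$$\begin{aligned}
\dot p_i&=-\lambda_ip_i+\sum_{j\ne i}q_{ij}p_j,\\
\dot\mu_i&=J\mu_i-\lambda_i\mu_i-v_ip_i+\sum_{j\ne i}q_{ij}(\mu_j+k_{ij}p_j),\\
\dot W_i&=JW_i+W_iJ^T-\lambda_iW_i-v_i\mu_i^T-\mu_iv_i^T\\
&\qquad+\sum_{j\ne i}q_{ij}\big(W_j+k_{ij}\mu_j^T+\mu_jk_{ij}^T+k_{ij}k_{ij}^Tp_j\big).
\end{aligned}\tag{13}$$

The initial values are $\beta_i$, $\beta_ie_i$, and $\beta_ie_ie_i^T$. The integrand in (ii) equals $q_{ij}\,g_{ij}^T(W_j-\mu_j\mu_j^T/p_j)\,g_{ij}$.

### 3.3 Path entropy in equilibrium

In a stationary system, bulk stocks and fluxes can replace the tracer curves. This recovers the exact form of (1).

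**Theorem 2.** Let the rates and $u\ne0$ be independent of time, and let $G$ be Lipschitz on $\mathbb R_+^d$. Suppose that a steady state $x^*$ attracts all nonnegative solutions, that (A1) and (A2) hold with $x(t)=x^*$, and that all eigenvalues of $J$ have negative real part.

Then the stocks of the unlabelled particle system have a unique stationary law. Let $\xi^*$ have this law, and put

$$x^V=\mathbb E[\xi^*],\qquad Q^V_{ij}=\frac{\mathbb E[Q_{ij}(\xi^*)\,\xi^*_j]}{x_j^V},\qquad \beta=\frac{u}{\|u\|}.$$

The path of a typical particle entering the stationary system satisfies

$$\mathbb H(\mathcal P_V)=\mathbb H(\beta)+\sum_{ij}\frac{x_j^V}{\|u\|}\,\theta(Q_{ij}^V)-\frac{\kappa^*}{V^2}+o(V^{-2}), \tag{14}$$

where

$$\kappa^*=\frac12\sum_{ij}q_{ij}\,g_{ij}^T\Big(\bar W_j-\frac{\bar\mu_j\bar\mu_j^T}{\bar p_j}\Big)g_{ij}\ \ge0 .$$

Here $\Sigma$ solves $J\Sigma+\Sigma J^T+\Gamma=0$. The triple $(\bar p,\bar\mu,\bar W)$ is the unique solution of the linear algebraic system obtained from (13) by replacing its left-hand sides with $-\beta_i$, $-\beta_ie_i$, and $-\beta_ie_ie_i^T$.

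*Proof.* Appendix B shows that the stationary law exists, is unique, and satisfies (A4) with the constant solutions of (5). Poisson arrivals see the stationary law (Wolff 1982). A typical entering particle is thus the labelled particle of Sect. 2.3, with $n(0)/V$ distributed as $\xi^*$. Since $\Phi$ is bounded, we may take $\chi<\gamma/4$.

Little's law and Campbell's formula (Baccelli and Brémaud 2003) give

$$\mathbb E[O_j]=\frac{x_j^V}{\|u\|},\qquad \mathbb E[N_{ij}(\infty)]=\frac{x_j^VQ_{ij}^V}{\|u\|}.$$

Hence $\bar Q^*=Q^V$. By the last line of (2), it remains to show that $V^2R(Q^V)\to\kappa^*$. Because $q$ is constant, (3) gives

$$R(Q^V)=\sum_{ij}\Big(\int_0^\infty\mathbb E[I_j\phi(\hat Q_{ij},q_{ij})]\,dt-\mathbb E[O_j]\,\phi(Q_{ij}^V,q_{ij})\Big).$$

The bounds in the proof of Theorem 1 allow us to integrate both limits in (12) over time. By (4), we also have $\mathbb E[O_j]\to\int p_j\,dt$. Thus

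$$V^2R(Q^V)\to\frac12\sum_{ij}q_{ij}\left(\int\mathbb E_\infty[I_ja_{ij}^2]\,dt-\frac{\big(\int\mathbb E_\infty[I_ja_{ij}]\,dt\big)^2}{\int p_j\,dt}\right).$$

Each bracket is nonnegative. It is unchanged if $a_{ij}$ is replaced by $g_{ij}^Tm_t$, since the two differ by a constant. The limit is therefore $\kappa^*$, with $(\bar p,\bar\mu,\bar W)=\int_0^\infty(p,\mu,W)\,dt$.

Finally, (13) is block triangular. Its diagonal blocks are $B=B(x^*)$ and the Kronecker sums $B\oplus J$ and $B\oplus J\oplus J$. All their eigenvalues have negative real part. Integrating (13) over $[0,\infty)$ thus gives the stated, uniquely solvable system. ∎

Every open linear system with nonzero constant input satisfies these hypotheses. In that case $x^V=x^*$, $Q^V=Q$, and $R(Q^V)=0$ for every $V$, so we recover (1).

In the nonlinear case, the mean transit time and the mean number of jumps equal those of the linear system with rates $Q^V$. Dividing (14) by either gives the corresponding expansion of the entropy rate per unit time or per jump.

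### 3.4 MaxEnt and model identification

The Markov chain with rates $\bar Q(t)$ reproduces the tracer stocks, because both sets of stocks solve the same forward equation. It therefore reproduces the fluxes too. By Proposition 1, it is the unique MaxEnt model among the path laws of Sect. 2.1 with these data.

Theorem 1 measures how much uncertainty this choice adds to a nonlinear system. It also limits identification. Since $D_V=R(\bar Q)$ is a relative entropy, Pinsker's inequality bounds the total variation distance between $L$ independent true paths and $L$ independent MaxEnt paths by $(LD_V/2)^{1/2}$. Under (A1)–(A4) with $\gamma>4\chi$, the two models are asymptotically indistinguishable from $o(V^2)$ independent paths.

## 4 Application to two nonlinear systems

The first example gives the corrections in closed form. The second shows that all three orders for $D_V$ occur.

### 4.1 A one-pool model

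Let the exit rate $z(y)$ lie between two positive constants. Suppose that the outflux $F(y)=yz(y)$ is Lipschitz and equals $u>0$ only at $x^*$. Let $z$ be $C^3$ near $x^*$, with elasticity

$$\alpha=x^*z'(x^*)/z(x^*)>-1 .$$

Theorem 2 applies. With $q=z(x^*)$ we find

$$J=-(1+\alpha)q,\qquad \Sigma=\frac{x^*}{1+\alpha},\qquad g=\frac{\alpha}{x^*},\qquad k=-\frac1{1+\alpha}.$$

Before the exit, (6) gives

$$m_t=\frac{1+\alpha(2+\alpha)e^{-(1+\alpha)qt}}{(1+\alpha)^2}.$$

Here $\kappa^*=\frac12g^2\operatorname{Var}(m_\tau)$, where this function of time is evaluated at $\tau\sim\operatorname{Exp}(q)$. Since

$$\operatorname{Var}\big(e^{-(1+\alpha)q\tau}\big)=\frac1{3+2\alpha}-\frac1{(2+\alpha)^2}=\frac{(1+\alpha)^2}{(3+2\alpha)(2+\alpha)^2},$$

we obtain

$$\mathbb H(\mathcal P_V)=1+\log\mathbb E[\mathcal T]-\frac{\alpha^4}{2(1+\alpha)^2(3+2\alpha)}\,\frac1{(Vx^*)^2}+o(V^{-2}).$$

The correction is nonzero whenever $z'(x^*)\ne0$.

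Moreover, $\mathbb E[\mathcal T]=x^V/u$ and $x^V=x^*+b/V+O(V^{-3/2})$. Hence

$$\kappa_1=\frac b{x^*}=-\frac{u\,F''(x^*)}{2x^*F'(x^*)^2}.$$

If $F''(x^*)\neq0$, evaluating (1) at the deterministic steady state leaves an error of exact order $V^{-1}$. Evaluating it at the mean stock and flux reduces the error to $O(V^{-2})$.

### 4.2 An unstable two-pool model

We prove Theorem 1(iv) with an open system of Curie–Weiss type. Multiplying all rates and inputs by a constant scales $\gamma$ and $\chi$ alike and leaves $D_V$ unchanged. We may therefore take $\chi=1$.

Put $\alpha=(3+\gamma)/4$. Choose a smooth, compactly supported function $\psi$ with $|\psi|\le\frac12$ and $\psi(y)=\alpha(y_1-y_2)$ near $(1,1)$. Let

$$Q_{12}=1+\psi,\quad Q_{21}=1-\psi,\quad Q_{31}=Q_{32}=\gamma,\quad u=(\gamma,\gamma)^T,\quad n(0)=(V,V)^T .$$

Take $x(t)=(1,1)^T$ and any $\beta$. With $\ell=(1,-1)^T$,

$$J=-\gamma\,\mathrm{Id}+(2\alpha-1)\ell\ell^T,\qquad \Gamma=2\gamma\,\mathrm{Id}+2\ell\ell^T .$$

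The symmetric matrix $J$ has eigenvalues $-\gamma$ and $1$, with $J\ell=\ell$. Thus (A1)–(A4) hold, with $h=(1,1)^T$ and $\Sigma^0=0$.

*Step 1: the memory.* Equation (5) gives $\Sigma\ell=\sigma\ell$, where $\sigma(t)=(2+\gamma)(e^{2t}-1)$. Hence $k_{12}=-k_{21}=(1+\alpha\sigma)\ell$ and $k_{3j}=-e_j$.

Put $\omega_t=\ell^Te_{X_t}$ and $U_t=\ell^Tm_t$. Before the exit, $\omega_t=\pm1$ and

$$dU=U\,dt+(1+\alpha\sigma)(d\omega+2\omega\,dt)+\gamma\omega\,dt .$$

Using $\dot\sigma=2\sigma+2\gamma+4$ and $4\alpha=3+\gamma$, we solve this as

$$U_t=(1+\alpha\sigma(t))\,\omega_t+\alpha\int_0^te^{t-s}(\sigma(s)-2\gamma)\,\omega_s\,ds. \tag{15}$$

*Step 2: the present pool does not determine the memory.* Let $t\ge2$, and condition on a path up to time $t-1$ that has not exited. Consider two continuations on $(t-1,t]$:

- The particle makes no jump.
- It makes exactly two jumps, both internal, one in the first third of the interval and one in the last third.

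Each has conditional probability at least $c$, since the internal intensities lie in $[\frac12,\frac32]$ and the exit intensity is $\gamma$. Both end in the same pool.

For $s\ge1$ we have $\sigma(s)-2\gamma\ge e^{2s}$. By (15), every continuation of the second kind gives a value of $U_t$ at distance at least $ce^{2t}$ from the value given by the first. Any fixed number is therefore at least half that distance from $U_t$ throughout one of the two events. Since $\mathbb P(\mathcal T>t-1)\ge e^{-\gamma t}$,

$$\inf_{c_1,c_2\in\mathbb R}\|U_t-c_{X_t}\|_{2,t}\ge ce^{2t}. \tag{16}$$

*Step 3: the deficit.* Up to deterministic terms, $a_{12}=\alpha U_t$ and $a_{21}=-\alpha U_t$. Also, $\phi(a,q)\ge(a-q)^2/3$ for $a,q\in[\frac12,\frac32]$. Proposition 2, (16), and the triangle inequality give

$$\big(3e^{\gamma t}\Delta_V(t)\big)^{1/2}\ge c\varepsilon_t^2-C\varepsilon_t^3\qquad(t\ge2,\ \varepsilon_t\le1).$$

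Thus $\Delta_V(t)\ge ce^{-\gamma t}\varepsilon_t^4$ for $2\le t\le\frac12\log V-C$. For large $V$ it follows that

$$D_V\ge cV^{-2}\int_2^{\frac12\log V-C}e^{(4-\gamma)t}\,dt\ge c\rho_2(V).$$

This completes the proof of Theorem 1. ∎

## 5 Discussion

The threshold $\gamma=4\chi$ has a simple interpretation. At time $t$, stock fluctuations can have size $V^{-1/2}e^{\chi t}$. Observing one path shifts their conditional mean only by the square of this quantity, and the entropy deficit is quadratic in that shift. The resulting factor $V^{-2}e^{4\chi t}$ competes with the survival probability $e^{-\gamma t}$. For $\gamma<4\chi$, the deficit can be dominated by the rare particles that stay until the fluctuations become macroscopic.

Optimality in Theorem 1(iv) refers to the class of systems with given $\gamma$ and $\chi$. An individual system can have a smaller deficit, and we do not identify a leading constant for $\gamma\le4\chi$.

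Assumption (A2) excludes models in which a fluctuation can stop the outflow altogether. The microbial soil model examined by Metzler and Sierra is of this kind, since decomposition ceases if the microbes die out. Our theorems do not cover its finite-particle version.

## 6 Conclusions

Under (A1)–(A4), the stock–flux formula for path entropy extends to nonlinear systems out of equilibrium. It is an upper bound whose error has optimal order $V^{-2}$, $V^{-2}\log V$, or $V^{-\gamma/(2\chi)}$, depending on the ratio of drainage to instability. When $\gamma>4\chi$, linear differential equations give the coefficient of $V^{-2}$. In the stationary setting of Theorem 2, they reduce to linear algebraic equations, and the formula of Metzler and Sierra holds with an explicit second-order correction.

## Appendix A: Proof of Proposition 2

Put $\eta_t=\xi_t-x(t)$ and $\pi_t[\,\cdot\,]=\mathbb E[\,\cdot\mid\mathcal F_t^X]$.

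By (4), $\|\cdot\|_{r,t}$ is the $L^r$ norm of a measure with mass at most $C$. Since $\{\mathcal T>t\}\in\mathcal F_t^X$, the map $\pi_t$ contracts this norm. Moreover,

$$\|Y\|_{r,t}\le C\|Y\|_{r,s}\qquad\text{if }s\le t\text{ and }Y\text{ is }\mathcal F_{s+1}\text{-measurable}. \tag{A.1}$$

This is immediate for $t\le s+1$. Otherwise it follows by conditioning on $\mathcal F_{s+1}$ and using (4).

For $\nu=0,1,2$, the Taylor polynomials of degree $\nu$ at $x(t)$ approximate $Q_{ij}(t,y)$, $y_jQ_{ij}(t,y)$, and $G(t,y)$ within $C|y-x(t)|^{\nu+1}$ on all of $\mathbb R_+^d$. For $|y-x(t)|\le\delta$ this follows from (A1). Elsewhere it holds because these functions grow at most linearly.

**Lemma A.1.** For all $t\ge0$ and finite $r\ge1$, we have $\|\eta_t\|_{r,t}\le C_r\varepsilon_t$.

*Proof.* Write $\xi_t=\xi_0+\int_0^tG(s,\xi_s)\,ds+M_t$, and put $M_t^*=\sup_{s\le t}|M_s|$. The martingale $M$ has jumps of size at most $2/V$.

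The number $L_t$ of particles that were present initially or arrived by time $t$ satisfies $\|L_t\|_{L^r}\le C_rV(1+t)$. The predictable quadratic variation satisfies $\langle M\rangle_t\le CV^{-2}t(V+L_t)$. For $r\ge2$, the Burkholder–Rosenthal inequality gives

$$\|M_t^*\|_{L^r}\le C_r\big(\|\langle M\rangle_t^{1/2}\|_{L^r}+V^{-1}\big)\le C_r(1+t)V^{-1/2}. \tag{A.2}$$

Let $Z_t=|\eta_0|+\sup_{s\le t}e^{-\chi s/2}|M_s|$. Split time into unit intervals. By (A.1),

$$\|Z_t\|_{r,t}\le C_rV^{-1/2}+C\sum_{0\le l\le t}e^{-\chi l/2}e^{\gamma l/r}\|M^*_{l+1}\|_{L^r}\le C_rV^{-1/2}$$

for $r>\max(2,2\gamma/\chi)$. Hölder's inequality extends this to all $r$. It therefore suffices to prove the pathwise bound $|\eta_t|\le Ce^{\chi t}Z_t$.

Variation of constants, applied to $\eta-M$, gives

$$\eta_s=M_s+\Phi(s,0)\eta_0+\int_0^s\Phi(s,\tau)\big(JM_\tau+E_\tau\big)\,d\tau,\qquad |E_\tau|\le C|\eta_\tau|^2 .$$

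Thus, for $s\le t$ and a fixed constant $C_0$,

$$e^{-\chi s}|\eta_s|\le y(s):=C_0Z_t+C_0\int_0^se^{-\chi\tau}|\eta_\tau|^2\,d\tau,\qquad \dot y(s)\le C_0e^{\chi s}y(s)^2 .$$

If $e^{\chi t}Z_t\le\chi/(2C_0^2)$, integrating this differential inequality gives $y(t)\le2C_0Z_t$, as required.

Otherwise we use (A2). The function $Y=h^T(\xi-M)$ satisfies $\dot Y\le C-\gamma Y+C|M|$. Hence

$$|\eta_t|\le C(1+|\eta_0|+M_t^*)\le C(1+e^{\chi t}Z_t).$$

In the present case the last expression is at most $Ce^{\chi t}Z_t$. ∎

*Proof of Proposition 2.* Consider only times with $\varepsilon_t\le1$. For an adapted process, write $Y=\mathcal O(\varepsilon^\nu)$ if $\|Y_t\|_{r,t}\le C_r\varepsilon_t^\nu$ for every finite $r$. Orders add under multiplication by Hölder's inequality, and they are preserved by $\pi_t$. Lemma A.1 says that $\eta=\mathcal O(\varepsilon)$. By (5) and (A3), the quantities $1/V$, $\Sigma/V$, and $k_{ij}/V$ are $\mathcal O(\varepsilon^2)$.

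*Step 1: integration of errors.* For a fixed pair $(i,j)$, write $Y=\mathcal O'(\varepsilon^\nu)$ if $Y$ is $\mathcal F^X$-predictable and

$$e^{\gamma s}\,\mathbb E[I_j\hat Q_{ij}|Y_s|^r]\le C_r\varepsilon_s^{\nu r}\qquad\text{for every finite }r\ge1 .$$

For such processes, $\mathcal O(\varepsilon^\nu)$ implies $\mathcal O'(\varepsilon^\nu)$. We claim that, for $0\le\nu'<\nu$,

$$\begin{aligned}
\int_0^te^{\nu'\chi(t-s)}|Y_s|\,ds&=\mathcal O(\varepsilon^\nu)&&\text{if }Y=\mathcal O(\varepsilon^\nu),\\
\int_0^te^{\nu'\chi(t-s)}|Y_s|\,\big(dN_{ij}+I_j\hat Q_{ij}\,ds\big)&=\mathcal O(\varepsilon^\nu)&&\text{if }Y=\mathcal O'(\varepsilon^\nu).
\end{aligned}\tag{A.3}$$

The first line follows from Minkowski's inequality and (A.1). It also covers the $ds$ part of the second line, because $\hat Q_{ij}^r\le C_r\hat Q_{ij}$.

For the jump part, let $\Lambda=(l,\min(l+1,t)]$ with an integer $0\le l\le t$. Then

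$$\int_\Lambda|Y|\,dN_{ij}\le N_{ij}(\Lambda)\Big(\int_\Lambda|Y|^{2r}\,dN_{ij}\Big)^{1/(2r)} .$$

Bounded intensities and (4) give $\mathbb E[N_{ij}(\Lambda)^{2r}]\le C_re^{-\gamma l}$. Compensation gives $\mathbb E\int_\Lambda|Y|^{2r}dN_{ij}\le C_re^{-\gamma l}\varepsilon_l^{2\nu r}$. By the Cauchy–Schwarz inequality,

$$\Big\|\int_\Lambda|Y|\,dN_{ij}\Big\|_{r,l}\le C_r\varepsilon_l^\nu .$$

Now apply (A.1) and use $\sum_{l\le t}e^{\nu'\chi(t-l)}\varepsilon_l^\nu\le C\varepsilon_t^\nu$. This proves (A.3).

*Step 2: the filter.* Let $\mathcal L$ be the time-dependent generator of $\eta$, and abbreviate $Q_{ij}(t,\xi_t)$ by $Q_{ij}$. The filtering equation for counting observations that share jumps with the signal (Brémaud 1981, Chap. IV; Kliemann et al. 1990) reads

$$d\pi_t[f]=\pi_t[\mathcal Lf]\,dt+\sum_{ij}K^f_{ij}\,\big(dN_{ij}-I_j\hat Q_{ij}\,dt\big), \tag{A.4}$$

with gain

$$K^f_{ij}=\frac{\pi[Q_{ij}\,f(\eta+\ell_{ij}/V)]}{\hat Q_{ij}}-\pi[f].$$

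We set $K^f_{ij}=0$ where $\hat Q_{ij}=0$. Since $L_t$ has all moments, truncation extends (A.4) from bounded $f$ to the entries of $\eta$ and $\eta\eta^T$. For these functions, direct calculation and Taylor expansion give

$$\begin{aligned}
\mathcal L\eta&=J\eta+\tfrac12\nabla^2G:\eta\eta^T+O(|\eta|^3),\\
\mathcal L(\eta\eta^T)&=J\eta\eta^T+\eta\eta^TJ^T+\Gamma/V+O(|\eta|^3+|\eta|/V).
\end{aligned}\tag{A.5}$$

To control the denominator of the gain, let $A=\{\hat Q_{ij}<\delta/2\}$. Since $q_{ij}\ge\delta$ and $|\hat Q_{ij}-q_{ij}|\le C\pi[|\eta|]$, we have

$$\mathbf 1_A\le(C\pi[|\eta|])^\nu=\mathcal O(\varepsilon^\nu)\qquad\text{for every }\nu .$$

For both choices of $f$, Jensen's inequality gives $\hat Q_{ij}|K^f_{ij}|^r\le C_r\pi[1+|\eta|^{2r}]$. Therefore $\mathbf 1_AK^f_{ij}=\mathcal O'(\varepsilon^\nu)$ for every $\nu$, and the same holds for $\mathbf 1_Ak_{ij}/V$. It thus suffices to estimate the gains outside $A$, where $1/\hat Q_{ij}$ is bounded.

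*Step 3: the second moment.* For $f=\eta\eta^T$, outside $A$,

$$K^f_{ij}=\frac{\pi[(Q_{ij}-\hat Q_{ij})f]+\pi\big[Q_{ij}\big(f(\eta+\ell_{ij}/V)-f(\eta)\big)\big]}{\hat Q_{ij}}=\mathcal O(\varepsilon^3).$$

Subtract the equation for $\Sigma/V$ from (A.4). The initial error is $O(V^{-3/2})$ by (A4). The homogeneous propagator is $Y\mapsto\Phi Y\Phi^T$, with norm at most $Ce^{2\chi(t-s)}$. Variation of constants, (A.5), and (A.3) with $(\nu',\nu)=(2,3)$ yield

$$\pi[\eta\eta^T]=\Sigma/V+\mathcal O(\varepsilon^3). \tag{A.6}$$

*Step 4: the first moment.* For $f=\eta$, outside $A$,

$$K^\eta_{ij}=\frac{\ell_{ij}}V+\frac{\pi[(Q_{ij}-q_{ij})\eta]-(\hat Q_{ij}-q_{ij})\,\pi[\eta]}{\hat Q_{ij}}=\mathcal O(\varepsilon^2). \tag{A.7}$$

Also, $\pi_0[\eta]=O(1/V)$. Variation of constants and (A.3) with $(\nu',\nu)=(1,2)$ give $\pi[\eta]=\mathcal O(\varepsilon^2)$. The first assertion of the proposition now follows from

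$$\hat Q_{ij}=q_{ij}+q_{ij}g_{ij}^T\pi[\eta]+\tfrac12\nabla^2Q_{ij}:\pi[\eta\eta^T]+\mathcal O(\varepsilon^3). \tag{A.8}$$

By (A.6), $\pi[(Q_{ij}-q_{ij})\eta]=q_{ij}\Sigma g_{ij}/V+\mathcal O(\varepsilon^3)$. Inserting these estimates in (A.7) improves it to $K^\eta_{ij}=k_{ij}/V+\mathcal O'(\varepsilon^3)$.

Finally, put $Y=\pi[\eta]-(b+m)/V$. By (5), (6), and (A.4)–(A.6),

$$\begin{aligned}
dY={}&\big(JY+\mathcal O(\varepsilon^3)\big)dt+\sum_{ij}\Big(K^\eta_{ij}-\frac{k_{ij}}V\Big)\big(dN_{ij}-I_j\hat Q_{ij}\,dt\big)\\
&-\sum_{ij}\frac{k_{ij}}V\,I_j\,(\hat Q_{ij}-q_{ij})\,dt .
\end{aligned}$$

The last integrand is $\mathcal O(\varepsilon^4)$, and $Y_0=O(V^{-3/2})$. Applying (A.3) with $(\nu',\nu)=(1,3)$ gives $Y=\mathcal O(\varepsilon^3)$. Substituting this and (A.6) in (A.8) proves the second assertion. ∎

## Appendix B: The stationary particle system

We work under the hypotheses of Theorem 2, without the labelled particle. Put $\xi=n/V$ and $\eta=\xi-x^*$.

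*Existence and uniqueness.* Let $Y=h^T\xi$. Its jumps have size $O(1/V)$ and total rate at most $CV(1+Y)$. For integers $r\ge2$, (A2) gives

$$\mathcal LY^r\le rY^{r-1}(C-\gamma Y)+C_r(1+Y)^{r-1}\le C_r'-\gamma Y^r .$$

By (A2), every nonempty state also has a transition of positive rate that lowers $Y$. Only finitely many states lie below any level, so the empty state is reachable from every state. The Foster–Lyapunov criterion (Meyn and Tweedie 1993) now gives a unique stationary law, with $\mathbb E[Y^r]\le C_r'/\gamma$ uniformly in $V$.

*Concentration.* Let $\Psi_t$ be the deterministic flow. For all sufficiently large $T$,

$$|\Psi_T(y)-x^*|\le\tfrac12|y-x^*|\qquad\text{for all }y\in\mathbb R_+^d .$$

Near $x^*$ this follows from linear stability. Far from $x^*$ it follows from the bound $|\Psi_T(y)-x^*|\le C+Ce^{-\gamma T}|y-x^*|$, a consequence of (A2). On the remaining compact set, attraction to the stable point $x^*$ is uniform.

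Fix such a $T$ and start from the stationary law. Since $G$ is Lipschitz, Gronwall's inequality gives $|\xi_T-\Psi_T(\xi_0)|\le CM_T^*$. Estimate (A.2) applies, because its proof needs only uniformly bounded moments of $\xi_0$. By stationarity,

$$\|\eta\|_{L^r}\le\tfrac12\|\eta\|_{L^r}+C_rV^{-1/2},$$

and hence $\|\eta\|_{L^r}\le 2C_rV^{-1/2}$.

*First two moments.* The stationary expectations of both lines of (A.5) vanish. Therefore

$$J\,\mathbb E[\eta\eta^T]+\mathbb E[\eta\eta^T]J^T+\Gamma/V=O(V^{-3/2}),$$

$$J\,\mathbb E[\eta]+\tfrac12\nabla^2G:\mathbb E[\eta\eta^T]=O(V^{-3/2}).$$

Both $J$ and the map $\Sigma\mapsto J\Sigma+\Sigma J^T$ are invertible. Thus (A4) holds, with $\Sigma^0$ and $b^0$ equal to the constant solutions of (5). ∎
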